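\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Fully Adaptive Composition for Gaussian\\ Differential Privacy with Many Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the sum-of-squares filter for Gaussian differential privacy (GDP), a fully adaptive analyst can distinguish two values of a record no better than it could from one Gaussian sample. We extend this guarantee to any number $k$ of values. For queries answered with Gaussian noise, the same filter ensures that the analyst does no better than it would with a single noisy histogram, for every prior and every submodular decision problem. The bound is attained, and submodularity is necessary. For arbitrary GDP queries that are sufficiently small in terms of $k$, the conclusion holds with the privacy parameter multiplied by $1+\epsilon$ and with no additive error.
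\end{abstract}

Call two data sets \emph{neighbors} if they differ in the value of at most one record. A pair of distributions is $\mu$-GDP if some randomized map sends $\calN(0,1)$ to the first and $\calN(\mu,1)$ to the second. A mechanism is $\mu$-GDP if its output distributions on any two neighbors form such a pair~\cite{DRS}. This definition concerns an attacker who must choose between two values of a record. An attacker with $k$ candidate values faces $k$ pairwise neighboring data sets, and hence a family $P=(P_1,\dots,P_k)$ of output distributions, with densities $p_1,\dots,p_k$. Suppose it has a prior $\pi$ and earns a bounded payoff $g(z,a)$ for decision $z$ when the truth is $a$. Its best expected payoff is
\[
V_\Psi(P)=\int\Psi(p_1,\dots,p_k),\qquad\text{where}\quad \Psi(x)=\sup_z\sum_a\pi_a\,g(z,a)\,x_a .
\]
The function $\Psi:[0,\infty)^k\to\mathbb R$ is convex, Lipschitz and positively homogeneous of degree one. We call any function with these three properties a \emph{score} if it is also submodular:
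\[
\Psi(x\vee x')+\Psi(x\wedge x')\le\Psi(x)+\Psi(x'),
\]
where $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Examples are $(x_a-\lambda x_b)_+$ for $\lambda\ge0$ (testing two candidates), $\max_a\pi_ax_a$ (identifying the record), and the sum of the $m$ largest numbers $\pi_ax_a$ (producing a list of $m$ guesses).

Our benchmark is the \emph{noisy histogram} $G_\mu=\big(\calN(\mu e_a/\sqrt2,\,I_k)\big)_{a=1}^k$, whose means are at distance $\mu$ from one another. We say that $P$ is \emph{$k$-way $\mu$-GDP} if
\[
V_\Psi(P)\le V_\Psi(G_\mu)\qquad\text{for every score }\Psi .
\]
A mechanism is $k$-way $\mu$-GDP if this holds for every $k$ pairwise neighboring data sets. Two-way GDP is ordinary GDP: one direction is data processing, and the other holds because the testing scores give the $(\epsilon,\delta)$ curve, which characterizes GDP~\cite[Theorem 2.10 and Corollary 2.13]{DRS}. A score may ignore coordinates, so the requirement becomes stronger as $k$ grows.

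We study the following interactive mechanism $\calM_0$. In each of $T$ rounds, an analyst who has seen all earlier answers picks a mechanism $\calM_i$ and a parameter $\mu_i$, and the curator runs $\calM_i$ on the data with fresh randomness. The number $T$ is arbitrary, and an analyst who wishes to stop asks empty queries with $\mu_i=0$. The curator acts as a \emph{filter}~\cite{RRUV}: it refuses any query that would take $\sum_i\mu_i^2$ above $\mu_0^2$. A \emph{Gaussian query of sensitivity $\mu$} returns $q(D)+\calN(0,I)$, where $q$ is vector valued and $\|q(D)-q(D')\|_2\le\mu$ for all neighbors.

How much can such an analyst learn about a record with $k$ possible values? It can discard unlikely candidates as it goes and aim its later queries at those that remain, a strategy that has no counterpart when $k=2$. We show that spending the whole budget on one histogram is nevertheless optimal among Gaussian queries, and nearly optimal among all small GDP queries.

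\begin{thm}\label{thm:main}
Let $k\ge2$ and $\mu_0>0$, and suppose that $\sum_{i=1}^T\mu_i^2\le\mu_0^2$ in every execution of $\calM_0$.
\begin{enumerate}[(a)]
\item If each $\calM_i$ is $k$-way $\mu_i$-GDP, then $\calM_0$ is $k$-way $\mu_0$-GDP. Every Gaussian query of sensitivity $\mu_i$ meets this hypothesis, for all $k$.
\item There is an absolute constant $c>0$ such that the following holds for all $\epsilon\in(0,1]$. If each $\calM_i$ is $\mu_i$-GDP in the ordinary sense, and always
\[
\mu_i\le c\,\epsilon^{5/2}k^{-8}\min\{1,\mu_0\},
\]
then $\calM_0$ is $k$-way $(1+\epsilon)\mu_0$-GDP.
\end{enumerate}
\end{thm}

The case $k=2$ of part (a) is the theorem of Smith and Thakurta~\cite{ST}, obtained independently by Koskela, Tobaben and Honkela~\cite{KTH}. Since then, Regehr et al.~\cite{Regehr} have given a residue filter that charges non-Gaussian queries less, and Tran et al.~\cite{Tran} have proved a fully adaptive central limit theorem with additive error. Both results concern one pair of data sets at a time. So does the standard route to reconstruction bounds~\cite{HMB,Kulynych}, which shows that a $\mu_0$-GDP interaction identifies a uniformly random candidate with probability at most $\Phi(\Phi^{-1}(1/k)+\mu_0)$. Here $\Phi$ is the standard normal distribution function. Part (a) replaces this bound by the exact optimum
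\begin{equation}\label{eq:id}
\E\,\Phi\big(Z+\mu_0/\sqrt2\big)^{k-1},\qquad Z\sim\calN(0,1).
\end{equation}
For $k=10$ and $\mu_0=2$, the two values are about $0.76$ and $0.48$.

The parameter cannot be lowered below $\mu_0$ in either part, since $T$ independent copies of $G_{\mu_0/\sqrt T}$ are equivalent to $G_{\mu_0}$. We have not optimized the exponents in part (b), which is an asymptotic statement rather than a practical accounting rule. We show after the proof that its bound on $\mu_i$ must depend on $k$.

The proof borrows three tools: the Gaussian interpolation of Slepian and Kahane~\cite{Slepian,Kahane}, induction on the unspent budget as in~\cite{FZ,KTH,Regehr}, and Lindeberg's replacement method. A comparison like Claim~\ref{cl:compare}, for entropy and mutual information, is due to Aishwarya and Li~\cite{AL}. The additional ingredients are Claims~\ref{cl:crude} and~\ref{cl:growth}, which use submodularity to remove the error term that Lindeberg's method leaves behind.

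\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ pairwise neighboring data sets, and regard the input of every mechanism as an index $a\in[k]$. All choices made by the analyst are assumed measurable. We may take the analyst to be deterministic, because the value $V_\Psi$ of a view that includes its coins is the average of the values for fixed coins.

Products, exponentials and logarithms of vectors are taken coordinatewise, $\one$ is the all-ones vector, and $Z$ is a standard Gaussian vector. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. We will use the data processing inequality in the following form. A $\mu$-GDP pair with densities $p,p'$ is mutually absolutely continuous, and for every nonnegative convex homogeneous function $\theta$ on $(0,\infty)^2$,
\begin{equation}\label{eq:dpi}
\int\theta(p,p')\le\int\theta(\varphi_{\mu/2},\varphi_{-\mu/2}),
\end{equation}
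where $\varphi_m$ is the density of $\calN(m,1)$. In particular, every family $P$ below has a positive vector of likelihood ratios $L=(p_a/p_1)_a$, and $V_\Psi(P)=\E_{P_1}\Psi(L)$ by homogeneity.

\paragraph{Warm-up: A Single Gaussian Query.}
For vectors $v=(v_1,\dots,v_k)$ in a Euclidean space, define
\[
H_v\Psi(x)=\E\,\Psi(x\Lambda),\qquad \Lambda_a=\exp\big(\langle v_a,Z\rangle-\|v_a\|^2/2\big).
\]
Then $H_v\Psi(\one)$ is the value of the family $(\calN(v_a,I))_a$. Multiplication by a positive vector preserves $\vee$ and $\wedge$. Hence, if $\Psi$ is a score, so are $\Psi(x\,\cdot)$ and $H_v\Psi$. For a number $r\ge0$, write $H_r$ for the operator with $v_a=\sqrt{r/2}\,e_a$. We have
\[
H_r\Psi(\one)=V_\Psi(G_{\sqrt r}),\qquad H_rH_s=H_{r+s},\qquad H_r\Psi\ge\Psi,
\]
the last by Jensen's inequality. Thus $H_r\Psi$ is nondecreasing in $r$.

Let $W=H_t\Psi$ with $t>0$, and put $f(y)=W(e^y)$. The function $f$ is a Gaussian convolution, so it is smooth and its derivatives grow at most exponentially. For $a\ne b$ let $w_{ab}(x)=-x_ax_b\,\partial_a\partial_bW(x)$, which is nonnegative by submodularity. At $x=e^y$, the matrix with entries $x_ax_b\,\partial_a\partial_bW=\partial_a\partial_bf-\delta_{ab}\partial_af$ has zero row sums, by homogeneity. Therefore, for every symmetric matrix $K$,
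\begin{equation}\label{eq:lap}
\sum_{a,b}K_{ab}\,\partial_a\partial_bf(y)-\sum_aK_{aa}\,\partial_af(y)
=\sum_{a<b}w_{ab}(e^y)\,(K_{aa}+K_{bb}-2K_{ab}).
\end{equation}

\begin{claim}\label{cl:compare}
If $\|v_a-v_b\|\le\|v'_a-v'_b\|$ for all $a,b$, then $H_v\Psi\le H_{v'}\Psi$ for every score $\Psi$.
\end{claim}

\begin{proof}
Let $K$ and $K'$ be the Gram matrices of $v$ and $v'$. For $s\in[0,1]$, let $Y_s$ be Gaussian with covariance $K_s=(1-s)K+sK'$ and mean $-\frac12\mathrm{diag}(K_s)$. By Gaussian integration by parts, the derivative of $\E f(\ln x+Y_s)$ in $s$ is half the expectation of the left side of~\eqref{eq:lap}, taken with the matrix $K'-K$ at the point $\ln x+Y_s$. Hence
\begin{equation}\label{eq:interp}
H_{v'}W(x)-H_vW(x)=\frac12\sum_{a<b}\big(\|v'_a-v'_b\|^2-\|v_a-v_b\|^2\big)\int_0^1\E\,w_{ab}(xe^{Y_s})\,ds\ \ge\ 0 .
\end{equation}
Since $\Psi$ is Lipschitz, $|H_t\Psi(x)-\Psi(x)|\le o(1)\|x\|$ as $t\to0$. The claim follows in the limit.
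\end{proof}

The $k$ means of a Gaussian query of sensitivity $\mu$ are within distance $\mu$ of one another. Comparing them with the means of $G_\mu$ proves the second sentence of part (a).

\paragraph{Fully Adaptive Analysts.}
Let $X_i$ be the vector of likelihood ratios of the first $i$ answers, with $X_0=\one$, and take expectations under input $1$. Given the first $i-1$ answers, which we call the past, $X_i=X_{i-1}L$, where $L$ is the likelihood ratio vector of $\calM_i$. Put $S_i=\sum_{j\le i}\mu_j^2$ and $r_i=\mu_0^2-S_i\ge0$. Both are determined by the past. We may therefore apply the $k$-way guarantee of $\calM_i$ to the score $(H_{r_i}\Psi)(X_{i-1}\,\cdot)$, which gives
\begin{equation}\label{eq:super}
\E\big[H_{r_i}\Psi(X_i)\mid\text{past}\big]\le H_{\mu_i^2}H_{r_i}\Psi(X_{i-1})=H_{r_{i-1}}\Psi(X_{i-1}).
\end{equation}
Consequently $\E\Psi(X_T)\le\E H_{r_T}\Psi(X_T)\le H_{\mu_0^2}\Psi(\one)=V_\Psi(G_{\mu_0})$. This proves part (a).

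\paragraph{Arbitrary GDP Queries.}
For an ordinary GDP query, \eqref{eq:super} holds only up to a third-order error. A fixed additive bound on that error would not suffice, since a score may depend only on very rare outputs. We will bound the error by a small multiple of the histogram's own value, and then pay for it by enlarging the budget.

Write $h(r)=H_r\Psi(\one)$. Call a score \emph{normalized} if $\Psi\ge0$ and $\Psi(\one)=0$. Linear functions have the same value on all families, and subtracting a supporting linear function at $\one$ makes any score normalized. It is therefore enough to consider normalized scores. Our first claim says that pairwise GDP controls their values up to a factor that depends only on $k$.

\begin{claim}\label{cl:crude}
If every pair in $P$ is $\mu$-GDP and $\Psi$ is normalized, then $V_\Psi(P)\le k^4h(\mu^2)$.
\end{claim}

\begin{proof}
For $a\ne b$, let $y^{ab}=y^{ab}(u,v,z)$ be the vector with $u$ in position $a$, $v$ in position $b$, and $z$ elsewhere. Define
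\[
\theta(u,v)=\inf_{z>0}\ \sum_{a\ne b}\Psi\big(y^{ab}(u,v,z)\big).
\]
This function is nonnegative, symmetric, homogeneous and convex. We first show that every positive vector $x$ satisfies $\Psi(x)\le\theta(u,v)$, where $u=\max_ax_a$ and $v=\min_ax_a$.

By convexity, $\Psi(x)\le\Psi(x^A)$ for some vertex $x^A$ of the cube $[v,u]^k$, equal to $u$ on a set $A$ and to $v$ elsewhere. If $A$ is empty or all of $[k]$, then $\Psi(x^A)=0$. Otherwise,
\[
x^A=\bigwedge_{a\in A}\bigwedge_{b\notin A}y^{ab}\ \ (z\ge u),\qquad
x^A=\bigvee_{a\in A}\bigwedge_{b\notin A}y^{ab}\ \ (v\le z\le u),\qquad
x^A=\bigvee_{a\in A}\bigvee_{b\notin A}y^{ab}\ \ (z\le v).
\]
A nonnegative submodular function is subadditive with respect to both $\vee$ and $\wedge$. So $\Psi(x^A)\le\sum_{a\ne b}\Psi(y^{ab})$ for every $z$, as required.

It follows that $\Psi(x)\le\sum_{a<b}\theta(x_a,x_b)$. Apply~\eqref{eq:dpi} to each term, and then choose $z=\varphi_0$ in the infimum:
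\[
V_\Psi(P)\le\binom k2\sum_{a\ne b}\int\Psi\big(y^{ab}(\varphi_{\mu/2},\varphi_{-\mu/2},\varphi_0)\big).
\]
Each integral is the value of a Gaussian family with means in $[-\mu/2,\mu/2]$. By Claim~\ref{cl:compare}, it is at most $h(\mu^2)$.
\end{proof}

Next, a larger budget increases the value of every normalized score by a definite factor.

\begin{claim}\label{cl:growth}
If $\Psi$ is normalized and $0<s\le r\le\frac1{4k}$, then $h(s)\le(s/r)^{1/4}h(r)$.
\end{claim}

\begin{proof}
Let $x$ be a positive vector at which $\Psi$ is differentiable, with gradient $g$, and let $m=\min_ax_a$. Convexity and homogeneity give $\langle g,x\rangle=\Psi(x)$ and $\langle g,x'\rangle\le\Psi(x')$ for all $x'$. Thus $\langle g,x-m\one\rangle\ge\Psi(x)$. For $\lambda>0$, submodularity also gives
\[
\sum_ag_a(x_a-\lambda)_+\ \ge\ \Psi(x)-\Psi(x\wedge\lambda\one)\ \ge\ \Psi(x\vee\lambda\one)-\Psi(\lambda\one)\ \ge\ 0 .
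\]
Since $x_a\ln(x_a/m)=(x_a-m)+\int_m^\infty(x_a-\lambda)_+\,d\lambda/\lambda$, we obtain
\begin{equation}\label{eq:radial}
\sum_ag_ax_a\ln x_a\ \ge\ (1+\ln m)\,\Psi(x).
\end{equation}

Let $F(\sigma)=\E\Psi(e^{\sigma Z})$. Because $\Psi$ is Lipschitz, we can differentiate inside the expectation, and $\sigma F'(\sigma)$ is the expected left side of~\eqref{eq:radial} at $x=e^{\sigma Z}$. Differentiating the Gaussian density instead gives $\sigma F'+kF=\E[\|Z\|^2\Psi(e^{\sigma Z})]$. Now $\ln m\ge-\sigma\|Z\|\ge-\frac14-\sigma^2\|Z\|^2$, so
\[
\sigma F'\ \ge\ \tfrac34F-\sigma^2(\sigma F'+kF).
\]
For $\sigma^2\le\frac1{8k}\le\frac1{16}$ this implies $\sigma F'\ge\frac{10}{17}F$. Finally, $h(r)=e^{-\sigma^2/2}F(\sigma)$ with $\sigma^2=r/2$, and hence $rh'(r)\ge\frac12\big(\frac{10}{17}-\frac1{16}\big)h(r)\ge\frac14h(r)$. So $r^{-1/4}h(r)$ is nondecreasing on $(0,\frac1{4k}]$.
\end{proof}

The third claim is the approximate form of~\eqref{eq:super}.

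\begin{claim}\label{cl:step}
Let $\Psi$ be a nonnegative score, $0<t\le1$ and $\mu^2\le t/(32k^2)$. If every pair in $P$ is $\mu$-GDP, then
\[
V_{H_t\Psi}(P)\le h(t+\mu^2)+Ck^3\mu^3t^{-3/2}h(2t).
\]
\end{claim}

\begin{proof}
We may assume $\mu>0$. Let $f(y)=H_t\Psi(e^y)$ and $\sigma^2=t/2$. We begin by bounding the derivatives of $f$. At the point $y+\sigma z$, the ratio of the density of $\calN(y,\sigma^2I)$ to that of $\calN(0,(1+\frac1k)\sigma^2I)$ is
\[
\Big(1+\frac1k\Big)^{k/2}\exp\Big(-\frac{\|z\|^2}2+\frac{\|z+y/\sigma\|^2}{2(1+1/k)}\Big)
\le\sqrt e\,\exp\Big(-\frac{\|z\|^2}{4k+4}+\frac{2k\|y\|^2}t\Big).
\]
Here we used $\|z+z'\|^2\le(1+\frac1{2k})\|z\|^2+(1+2k)\|z'\|^2$. Differentiating the first density $j\le3$ times in $y$, along a unit vector $\xi$, multiplies it by $\sigma^{-j}$ times a Hermite polynomial of degree $j$ in $\langle\xi,z\rangle$. That polynomial is at most $Ck^{j/2}e^{\|z\|^2/(4k+4)}$ in absolute value. Since $\Psi\ge0$ and $h((1+\frac1k)t)\le h(2t)$, we get
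\begin{equation}\label{eq:deriv}
|\partial_\xi^jf(y)|\le C\,(k/t)^{j/2}\,e^{2k\|y\|^2/t}\,h(2t),\qquad j=1,2,3 .
\end{equation}

Let $Y=\ln L$, distributed under $P_1$, so that $V_{H_t\Psi}(P)=\E f(Y)$. For $|\lambda|\ge1$, inequality~\eqref{eq:dpi} gives $\E e^{\lambda Y_a}\le e^{\lambda(\lambda-1)\mu^2/2}\le e^{\lambda^2\mu^2}$. Hence
\[
\Pr[|Y_a|\ge u]\le2e^{-u^2/(4\mu^2)}\qquad(u\ge0).
\]
This is Chernoff's bound when $u\ge2\mu^2$, and otherwise the right side exceeds $1$. Integrating gives $\E e^{Y_a^2/(8\mu^2)}\le3$. By Jensen's inequality, $Q=\|Y\|^2/(8k\mu^2)$ satisfies $\E e^Q\le3$. Our assumption on $\mu$ gives $2k\|Y\|^2/t\le Q/2$, so
\[
\E\big[\|Y\|^3e^{2k\|Y\|^2/t}\big]\le Ck^{3/2}\mu^3 .
\]
Also, $\E e^{Y_a}=1$ and the tail bound imply $\E Y_a=-\frac12\E Y_a^2+O(\mu^3)$.

Expand $f$ to second order at $0$, bound the errors with~\eqref{eq:deriv}, and apply~\eqref{eq:lap} with $K=\E YY^\top$. Writing $\Delta=k^3\mu^3t^{-3/2}h(2t)$, we find
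\begin{equation}\label{eq:taylor}
V_{H_t\Psi}(P)=h(t)+\frac12\sum_{a<b}w_{ab}(\one)\,\E(Y_a-Y_b)^2+O(\Delta).
\end{equation}
The tail bound and~\eqref{eq:dpi}, applied to the $\chi^2$-divergence of $P_a$ from $P_b$, give
\[
\E(Y_a-Y_b)^2=\E\big[e^{Y_b}(e^{Y_a-Y_b}-1)^2\big]+O(\mu^3)\le e^{\mu^2}-1+O(\mu^3)=\mu^2+O(\mu^3).
\]
Equation~\eqref{eq:taylor} applies to $G_\mu$ as well. In that case its left side is $h(t+\mu^2)$, and $\E(Y_a-Y_b)^2\ge\mathrm{Var}(Y_a-Y_b)=\mu^2$. Subtract the two expansions. Since $0\le w_{ab}(\one)\le C(k/t)h(2t)$ by~\eqref{eq:deriv}, the difference is at most $C\Delta$.
\end{proof}

We can now treat interactions with a small total budget.

\begin{claim}\label{cl:block}
There is an absolute constant $c_1>0$ with the following property. Let $0<\beta\le\frac1{8k}$ and $\eta\le c_1\epsilon^{5/2}k^{-7}\sqrt\beta$. A fully adaptive interaction of $\mu_i$-GDP queries, in which always $\mu_i\le\eta$ and $\sum_i\mu_i^2\le\beta$, is $k$-way $\sqrt{(1+\epsilon)\beta}$-GDP.
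\end{claim}

\begin{proof}
Fix a normalized score $\Psi$. Set $t=\epsilon\beta/2$, $r_i=\beta+t-S_i\ge t$, and $U_i=H_{r_i+t}\Psi(X_i)\ge0$. For small $c_1$ we have $\eta^2\le t/(32k^2)$. Apply Claim~\ref{cl:step} to the nonnegative score $(H_{r_i-t}\Psi)(X_{i-1}\,\cdot)$, and use $r_i\le r_{i-1}$ in the error term:
\[
\E\big[H_{r_i}\Psi(X_i)\mid\text{past}\big]\le H_{r_{i-1}}\Psi(X_{i-1})+Ck^3\eta\,t^{-3/2}\mu_i^2\,U_{i-1}.
\]
Summing over the rounds gives
\begin{equation}\label{eq:sum}
\E\Psi(X_T)\le h(\beta+t)+Ck^3\eta\,t^{-3/2}\ \E\sum_i\mu_i^2U_{i-1}.
\end{equation}

For $s\ge0$, let $\tau(s)=\max\{i\le T:S_i\le s\}$. This is a stopping time, because $S_{i+1}$ is determined by the first $i$ answers. Since $\tau(s)=i-1$ for $s\in[S_{i-1},S_i)$, we have $\sum_i\mu_i^2U_{i-1}\le\int_0^\beta U_{\tau(s)}\,ds$.

The quantity $\E U_{\tau(s)}$ is the value of the interaction that stops after round $\tau(s)$ and then releases a histogram with squared parameter $r_{\tau(s)}+t$. The squared parameters of that interaction always add up to $\beta+2t$. By part (a) for two hypotheses, each pair of its output distributions is $\sqrt{\beta+2t}$-GDP. Claim~\ref{cl:crude} therefore gives $\E U_{\tau(s)}\le k^4h(\beta+2t)$.

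Finally, $\beta+2t=(1+\epsilon)\beta\le\frac1{4k}$ and $t/(\beta+2t)\ge\epsilon/4$. Claim~\ref{cl:growth} gives $h(\beta+t)\le(1-\frac\epsilon{16})h(\beta+2t)$. Substituting these bounds into~\eqref{eq:sum},
\[
\E\Psi(X_T)\le\Big(1-\frac\epsilon{16}+\frac{Ck^7\eta}{\epsilon^{3/2}\sqrt\beta}\Big)\,h\big((1+\epsilon)\beta\big).
\]
The factor in parentheses is at most $1$ when $c_1$ is small enough.
\end{proof}

To finish, we cut a general interaction into blocks. Let $\eta$ be the bound on $\mu_i$ in part (b), and set $n=\lceil16k\mu_0^2\rceil$, $u=\mu_0^2/n$ and $\beta=(1+\epsilon)u$. Then $\min\{\mu_0^2,\frac1{32k}\}\le u\le\frac1{16k}$. If $c$ is small enough, $\eta$ and $\beta$ satisfy the hypotheses of Claim~\ref{cl:block}, and $\eta^2\le\epsilon u$.

End the $j$th block at the stopping time $\tau(ju)$, for $j=1,\dots,n$, and note that $\tau(nu)=T$. The squared parameters within a block add up to at most $u+\eta^2\le\beta$. By Claim~\ref{cl:block}, each block, given the earlier ones, is a $k$-way $(1+\epsilon)\sqrt u$-GDP mechanism. Applying part (a) to the $n$ blocks proves part (b).
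\end{proof}

\paragraph{Consequences for Reconstruction.}
The score $\max_ax_a/k$ gives~\eqref{eq:id}, since the best guess from a noisy histogram is its largest cell. Theorem~\ref{thm:main} also bounds approximate reconstruction. Suppose each guess is correct for a set $A$ of candidates with prior mass at most $\kappa\in(0,1)$, and let
\[
\Psi(x)=\min_{\lambda\ge0}\Big\{\kappa\lambda+\sum_a\pi_a(x_a-\lambda)_+\Big\}.
\]
The expression in braces is jointly convex, homogeneous and submodular in $(x,\lambda)$, and minimizing over $\lambda$ preserves these properties. Thus $\Psi$ is a score. It is at least $\sum_{a\in A}\pi_ax_a$ for each such $A$, so its value bounds the success probability. On $G_\mu$, choose the constant $\lambda$ with $\Pr[\Lambda_a>\lambda]=\kappa$. This shows that under $k$-way $\mu$-GDP every attack succeeds with probability at most
\begin{equation}\label{eq:rero}
\Phi\big(\Phi^{-1}(\kappa)+\mu/\sqrt2\big).
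\end{equation}
The bound from pairwise GDP~\cite{Kulynych} has $\mu$ in place of $\mu/\sqrt2$. For Gaussian queries, \eqref{eq:rero} can also be derived from~\cite{ST} and Jung's theorem on enclosing balls, though that argument does not give~\eqref{eq:id}.

\paragraph{Why the Restrictions Are Needed.}
Scores are the only decision problems for which the histogram is optimal under every prior and budget. Indeed, let $\Psi$ be convex, homogeneous and Lipschitz, and suppose $H_v\Psi\le H_{\mu^2}\Psi$ for all $\mu$ and all $v$ of diameter at most $\mu$. The operators commute, so $W=H_t\Psi$ has the same property. Let $v'$ be the means of $G_\mu$, and obtain $v$ by moving $v'_b$ onto $v'_a$. The identity in~\eqref{eq:interp} does not require submodularity, and only its $(a,b)$ term survives. Dividing by $\mu^2$ and letting $\mu\to0$ gives $w_{ab}(x)\ge0$. Thus $W$ is submodular, and so is its limit $\Psi$.

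The bound on $\mu_i$ in part (b) cannot be independent of $k$. Fix any $T$ and let $\mu=\mu_0/\sqrt T$. Consider randomized response on $[n]$, reporting the truth with probability $p$ and each other value with probability $q$, where $p=\Phi(\Phi^{-1}(q)+\mu)$. For any two inputs, its ROC curve is a polygon whose interior vertices $(q,p)$ and $(1-p,1-q)$ lie on the concave Gaussian ROC curve. It is therefore $\mu$-GDP. As $n\to\infty$, we have $q\sim1/n$ and $p=n^{-1}\exp((1+o(1))\mu\sqrt{2\ln n})$.

Apply this mechanism to each coordinate of a uniform record in $[n]^T$, so that $k=n^T$. The record is recovered with probability
\[
p^T=k^{-1}\exp\big((1+o(1))\mu_0\sqrt{2\ln k}\big).
\]
By~\eqref{eq:rero}, $k$-way $\nu$-GDP allows at most $k^{-1}\exp((1+o(1))\nu\sqrt{\ln k})$. So for every $\nu<\sqrt2\,\mu_0$, this interaction fails to be $k$-way $\nu$-GDP once $k$ is large.

\paragraph{Charging Each Pair Separately.}
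For Gaussian queries $q_i$, a curator could keep one account for each pair of neighbors, in the spirit of individual accounting~\cite{FZ,KTH}, and require only that
\begin{equation}\label{eq:pair}
\sum_i\|q_i(D)-q_i(D')\|^2\le\mu_0^2\qquad\text{for all neighbors }D,D'.
\end{equation}
This more permissive filter still ensures $\mu_0$-GDP. We close by determining how far its guarantee extends.

\begin{thm}\label{thm:pair}
For fully adaptive Gaussian queries, the filter~\eqref{eq:pair} ensures $3$-way $\mu_0$-GDP. For every $k\ge4$ and all sufficiently small $\mu_0>0$, it does not ensure $k$-way $\mu_0$-GDP.
\end{thm}

\begin{proof}
Call a matrix $B$ \emph{Euclidean} if $B_{ab}=\|v_a-v_b\|^2$ for some vectors $v$. By Claim~\ref{cl:compare}, $H_v\Psi$ depends only on $B$ and is entrywise monotone in $B$. Denote it by $H_B\Psi$. Concatenating vectors shows that sums of Euclidean matrices are Euclidean and that $H_BH_{B'}=H_{B+B'}$.

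Fix three pairwise neighboring data sets. Let $A_i$ be the matrix of squared distances between the means of query $i$, and let $R_i$ be the matrix of budgets left in~\eqref{eq:pair} after that query. Give the edges of a triangle lengths $\sqrt{(R_i)_{ab}}$, and let $B_i$ be the matrix of squared shortest-path distances. Every pseudometric on three points is realized in the plane, so $B_i$ is the largest Euclidean matrix below $R_i$. The matrix $B_i+A_i$ is Euclidean and lies below $R_{i-1}$. Hence $B_i+A_i\le B_{i-1}$, and
\[
\E\big[H_{B_i}\Psi(X_i)\mid\text{past}\big]=H_{B_i+A_i}\Psi(X_{i-1})\le H_{B_{i-1}}\Psi(X_{i-1}).
\]
It follows that $\E\Psi(X_T)\le H_{B_0}\Psi(\one)=V_\Psi(G_{\mu_0})$.

For the second statement it suffices to take $k=4$. Let the data set be one uniform record $(s_1,s_2)\in\{\pm1\}^2$. The analyst asks $q_1=\frac{\sqrt3}4\mu_0s_1$ and lets $\hat s_1$ be the sign of the answer. It then asks the query $q_2$ that equals $\frac12\mu_0s_2$ if $s_1=\hat s_1$ and $0$ otherwise. Two records with the same first coordinate are charged at most $\mu_0^2$ in total, and any other two are charged $\frac34\mu_0^2+\frac14\mu_0^2$. So~\eqref{eq:pair} holds. The signs of the two answers recover the record with probability
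\[
\Phi\big(\tfrac{\sqrt3}4\mu_0\big)\,\Phi\big(\tfrac12\mu_0\big)=\frac14+\frac{2+\sqrt3}{8\sqrt{2\pi}}\,\mu_0+O(\mu_0^2),
\]
and the coefficient of $\mu_0$ exceeds $0.186$. The histogram's success probability~\eqref{eq:id} also equals $\frac14$ at $\mu_0=0$. By the bivariate normal orthant formula, its derivative there is
\[
\frac3{\sqrt2}\int\varphi_0^2\,\Phi^2=\frac3{2\sqrt{2\pi}}\Big(\frac14+\frac{\arcsin(1/3)}{2\pi}\Big)<0.183 .
\]
The analyst therefore beats the histogram for all small $\mu_0$.
\end{proof}

In particular, the conclusion of Theorem~\ref{thm:main}(a) does not follow from the pairwise guarantee, even when every query is Gaussian.

\end{document}
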